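\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\mathbb{B}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\operatorname{T}}
\newcommand{\ST}{\operatorname{ST}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\di}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\title{An elementary proof of subgradient convergence for empirical transport objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport losses in machine learning are defined on distributions, but they are
differentiated on samples. A recent theorem of Le justifies this practice: for smooth
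parameterized costs, empirical subdifferentials converge graphically to the population
subdifferential. We give a short and elementary proof. We replace the cost and its gradient
by step functions, with an error of the form $a(x)+b(y)$, so that the scalar law of large
numbers controls all couplings at once. One application of Fermat's rule then places each
empirical subgradient near a population subgradient. The proof needs no weak convergence of
measures, no envelope theorem, and neither existence nor stability of population optimal
plans. It also covers sliced costs, where the numbers of samples and of directions may grow
at unrelated rates.
\end{abstract}

\section{Introduction}

Generative models, fairness penalties and spectral risks all lead to objectives of the form
\[
\theta\mapsto\inf_{\pi\in\Pi((f_\theta)_\#\mu,\,(g_\theta)_\#\nu)}\int c\di\pi ,
\]
where $f_\theta,g_\theta$ are parameterized models and $\mu,\nu$ are data distributions. A
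training algorithm sees only samples, and follows subgradients of the objective built on the
empirical measures. Le \cite[Theorem 2.1]{le} proved that, for smooth costs and models, these
subgradients are close to subgradients of the population objective at nearby parameters.
Convergence of the values is not enough for this, as the nonsmooth examples of
\cite[Section 5]{le} show.

\paragraph{Contributions and organization of the paper.}
We give a simpler proof of Le's theorem. The statement, under slightly weaker hypotheses, is
in Section~\ref{sec:main}, together with its sliced counterpart.

The proof rests on two observations. First, a function $a(x)+b(y)$ has the same integral
against all couplings of two given marginals. Approximating an integrand by a step function
with such an error therefore reduces the problem to finitely many cells, for all couplings
simultaneously. In Section~\ref{sec:estimates} this gives uniform convergence of the values
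and a common bound on the oscillation of the gradients. Second, the empirical objective is a
minimum of finitely many smooth functions, so each of its subgradients is the gradient of a
smooth function touching it from above. In Section~\ref{sec:subgradients} we perturb this
function slightly so that it touches the population objective, which proves the theorem.

\paragraph{Related works.}
The only earlier proof we know is that of \cite{le}. It identifies both subdifferentials
through Clarke's envelope theorem on weakly compact sets of couplings. It then proves
stability of optimal plans, using Berge's maximum theorem and the continuity of
$(\mu,\nu)\mapsto\Pi(\mu,\nu)$ \cite{ghossoub}, and passes to the limit with results on sets
of integrals under weak convergence and uniform integrability. Related limit theorems for
set-valued integrals, including the case of a merely integrable bound, appear in \cite{le2}.
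We use none of these steps. We do keep from \cite{le} the initial reformulation on the sample
spaces, for which see also \cite[Lemma 2.6]{dumont}, and we include its proof.

\emph{From values to subgradients.}
That convergence of values and a uniform one-sided regularity together imply convergence of
subgradients is a classical principle, due to Attouch \cite{attouch} for convex functions and
to Zolezzi \cite{zolezzi85,zolezzi94} for equi-semidifferentiable ones. Davis and
Drusvyatskiy \cite{davis} obtain statistical versions for weakly convex losses. Le already
suggests that \cite{zolezzi94} could replace some of the last steps in \cite{le}. Our
Lemma~\ref{lem:comparison} is an elementary instance of this principle. We prove it directly,
by the test-function argument familiar from the stability of viscosity solutions \cite{cel}.

\emph{Discretization of transport problems.}
Approximation by step functions with errors $a(x)+b(y)$ is central to the theory of virtually
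continuous functions of Vershik, Zatitskiy and Petrov \cite{vzp}, and Lemma~\ref{lem:step} is
a parameterized form of an easy case of their results. To change the marginals of a coupling
we adapt the block approximation of Carlier, Duval, Peyr\'e and Schmitzer
\cite[Definition 2.9]{carlier}, and couple the leftover masses independently, as in the usual
maximal coupling. These devices are thus known. Our contribution is to show that they suffice
for the theorem, with one approximation lemma serving for both values and gradients.

\paragraph{Notations and essential definitions.}
We write $\B$ for the closed Euclidean unit ball, $t_+=\max(t,0)$, $f_\#\alpha$ for a
pushforward measure, and $\Pi(\alpha,\beta)$ for the couplings of $\alpha$ and $\beta$. The
Clarke subdifferential of a locally Lipschitz function $H:\R^p\to\R$ is
\begin{equation}\label{eq:clarke}
\partial H(\theta)=\conv\Bigl\{\lim_{l}\nabla H(\theta_l)\;:\;\theta_l\to\theta,\
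H\text{ differentiable at }\theta_l\Bigr\},
\end{equation}
and $\partial H(S)=\bigcup_{\theta\in S}\partial H(\theta)$. Besides the strong law of large
numbers for real random variables, we use three textbook facts.
\begin{itemize}
\item \emph{Inner regularity} \cite[Theorem 7.1.4]{dudley}. For a probability measure on a
Polish space, the measure of a Borel set is the supremum of the measures of its compact
subsets.
\item \emph{Conditional laws} \cite[Theorem 5.3.1]{ags}. If $\alpha$ is a probability measure
on a Polish space and $f$ is a Borel map into $\R^d$, then
$\alpha=\int\alpha_u\di(f_\#\alpha)(u)$ for a Borel family of probability measures
$\alpha_u$, with $\alpha_u(f^{-1}(u))=1$ for $f_\#\alpha$-almost every $u$.
\item \emph{Fermat's rule} \cite[Propositions 2.3.1--2.3.3 and Theorem 2.5.1]{clarke}. If $P$
is $C^1$, $H$ is locally Lipschitz, and $P-H$ has a local minimum at $\theta$, then
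$\nabla P(\theta)\in\partial H(\theta)$.
\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Subgradient convergence for smooth costs}

Let $\mu,\nu$ be Borel probability measures on Polish spaces $\X,\Y$. Let $(x_i)$ and $(y_j)$
be i.i.d.\ sequences with these laws, and put $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$ and
$\nu_m=\frac1m\sum_{j\le m}\delta_{y_j}$. For $\theta\in\R^p$, let
$f_\theta:\X\to\mathcal U$ and $g_\theta:\Y\to\mathcal V$ be Borel maps into Borel subsets of
$\R^d$, and let $c:\mathcal U\times\mathcal V\to\R$ be Borel. The population objective is
\[
\T_c(\theta)=\inf_{\pi\in\Pi((f_\theta)_\#\mu,\,(g_\theta)_\#\nu)}\int c\di\pi ,
\]
and $\T_c^{n,m}$ is defined in the same way from $\mu_n,\nu_m$. The hypotheses concern
\[
C(\theta,x,y)=c\bigl(f_\theta(x),g_\theta(y)\bigr).
\]

\begin{assumption}\label{ass:main}
For some Borel sets $E\subset\X$ and $F\subset\Y$ with $\mu(E)=\nu(F)=1$, the restriction of
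$C$ to $\R^p\times E\times F$ has the following properties.
\begin{enumerate}
\item It is differentiable in $\theta$, and $C$ and $\nabla_\theta C$ are jointly continuous.
\item One has $|C(\theta,x,y)|+\|\nabla_\theta C(\theta,x,y)\|\le
\kappa(\theta)(\psi_\X(x)+\psi_\Y(y))$, where $\kappa\ge0$ is locally bounded and
$\psi_\X\in L^1(\mu)$, $\psi_\Y\in L^1(\nu)$ are nonnegative.
\end{enumerate}
\end{assumption}

Assumption 1 of \cite{le} implies this one. It asks in addition that $E,F$ be open and that
$\psi_\X,\psi_\Y$ have moments of some order $1+\eta>1$. The next statement therefore
contains \cite[Theorem 2.1]{le}.

\begin{theorem}[Empirical subgradients]\label{th:main}
Suppose that Assumption~\ref{ass:main} holds and that $\Theta\subset\R^p$ is compact. With
probability one, to each $\varepsilon>0$ corresponds an integer $N_\varepsilon$ such that
\[
\partial\T_c^{n,m}(\theta)\subset\partial\T_c(\theta+\varepsilon\B)+\varepsilon\B
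\qquad\text{whenever }\theta\in\Theta\text{ and }n,m\ge N_\varepsilon .
\]
\end{theorem}

The proof, given in Section~\ref{subsec:proof}, includes the fact that the objectives are
locally Lipschitz.

\subsection{The sliced case}

Now let $c:\R\times\R\to\R$ be Borel, and let $(\phi_l)$ be an i.i.d.\ sequence with law
$\rho$ on a compact set $\K\subset\R^d$. For $\phi\in\K$, write $t(\theta,\phi)$ and
$t^{n,m}(\theta,\phi)$ for the population and empirical objectives of the projected models
$\phi^\top f_\theta$ and $\phi^\top g_\theta$. Set
\[
\ST_c(\theta)=\int_\K t(\theta,\phi)\di\rho(\phi),\qquad
\ST_c^{n,m,k}(\theta)=\frac1k\sum_{l=1}^k t^{n,m}(\theta,\phi_l).
\]

\begin{assumption}\label{ass:sliced}
The cost $C(\theta,\phi,x,y)=c(\phi^\top f_\theta(x),\phi^\top g_\theta(y))$ satisfies
Assumption~\ref{ass:main} with $E,F,\kappa,\psi_\X,\psi_\Y$ independent of $\phi$, and
$C,\nabla_\theta C$ are jointly continuous on $\R^p\times\K\times E\times F$.
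\end{assumption}

\begin{theorem}[Empirical subgradients, sliced case]\label{th:sliced}
Suppose that Assumption~\ref{ass:sliced} holds and that $\Theta\subset\R^p$ is compact. With
probability one, to each $\varepsilon>0$ corresponds an integer $N_\varepsilon$ such that
\[
\partial\ST_c^{n,m,k}(\theta)\subset\partial\ST_c(\theta+\varepsilon\B)+\varepsilon\B
\qquad\text{whenever }\theta\in\Theta\text{ and }n,m,k\ge N_\varepsilon .
\]
\end{theorem}

This contains \cite[Theorem 2.2]{le}, where the threshold for $k$ may depend on $n$ and $m$.
We prove it in Section~\ref{subsec:proof_sliced}.

\section{Uniform estimates for integrals against couplings}\label{sec:estimates}

From now on we discard the null event on which a sample falls outside $E$ or $F$. We say that
a property holds \emph{eventually} if, almost surely, it holds for all sufficiently large $n$
and $m$.

In this section $Z$ is a compact metric space and $h:Z\times E\times F\to\R^q$ is a
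continuous map such that
\[
\|h(z,x,y)\|\le\psi_\X(x)+\psi_\Y(y)
\]
for some nonnegative $\psi_\X\in L^1(\mu)$ and $\psi_\Y\in L^1(\nu)$. Later $h$ will be $C$
or $\nabla_\theta C$. A measure written as a subscript denotes integration in $(x,y)$:
\[
h_\gamma(z)=\int h(z,x,y)\di\gamma(x,y).
\]

\subsection{Approximation by step functions}

Call $s:Z\times E\times F\to\R^q$ a \emph{step function} if there are finite Borel partitions
$(A_i)$ of $E$ and $(B_j)$ of $F$, and continuous maps $s_{ij}:Z\to\R^q$, such that
$s(z,x,y)=s_{ij}(z)$ for $(x,y)\in A_i\times B_j$.

\begin{lemma}[Step approximation]\label{lem:step}
For each $\delta>0$ there are a step function $s$ and Borel functions $a,b\ge0$ such that
\[
\|h(z,x,y)-s(z,x,y)\|\le a(x)+b(y)\ \text{ on }Z\times E\times F,
\qquad \int a\di\mu+\int b\di\nu<\delta .
\]
\end{lemma}

\begin{proof}
Given $M>0$ and compact sets $A\subset E$, $B\subset F$, put
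\[
a=\tfrac\delta2+(\psi_\X-M)_++2M\,\mathbf 1_{E\setminus A},\qquad
b=(\psi_\Y-M)_++2M\,\mathbf 1_{F\setminus B}.
\]
Choosing first $M$ large, and then $A,B$ by inner regularity, we obtain
$\int a\di\mu+\int b\di\nu<\delta$.

The map $h$ is uniformly continuous on the compact set $Z\times A\times B$. Split $A$ and $B$
into finitely many nonempty Borel cells $A_i$ and $B_j$, pick $\bar x_i\in A_i$ and
$\bar y_j\in B_j$, and let $s_{ij}=h(\cdot,\bar x_i,\bar y_j)$. If the cells have small
enough diameter, then $\|h-s\|\le\delta/2\le a+b$ on $Z\times A\times B$.

Add the cells $E\setminus A$ and $F\setminus B$, and let $s=0$ when
$(x,y)\notin A\times B$. At such points
$\|h-s\|\le 2M+(\psi_\X-M)_++(\psi_\Y-M)_+\le a+b$.
\end{proof}

\subsection{Integrals against empirical couplings}

\begin{proposition}[Oscillations and values]\label{prop:estimates}
\leavevmode
\begin{enumerate}
\item For each $\varepsilon>0$ there is $r>0$ such that, eventually,
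\[
\|h_\gamma(z)-h_\gamma(z')\|\le\varepsilon
\quad\text{for all }\gamma\in\Pi(\mu_n,\nu_m)\text{ and all }z,z'\text{ with }\dist(z,z')\le r .
\]
\item If $q=1$, then almost surely, as $\min(n,m)\to\infty$,
\[
\inf_{\gamma\in\Pi(\mu_n,\nu_m)}h_\gamma\longrightarrow\inf_{\gamma\in\Pi(\mu,\nu)}h_\gamma
\quad\text{uniformly on }Z .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and take $s,a,b$ from Lemma~\ref{lem:step}. By the law of large numbers,
$\int a\di\mu_n+\int b\di\nu_m<\delta$ eventually. The integral of $a(x)+b(y)$ against a
coupling depends only on its marginals. Hence, eventually,
\begin{equation}\label{eq:all_couplings}
\sup_Z\|h_\gamma-s_\gamma\|\le\delta
\qquad\text{for all }\gamma\in\Pi(\mu,\nu)\cup\Pi(\mu_n,\nu_m).
\end{equation}

\emph{Item 1.} The finitely many maps $s_{ij}$ are uniformly continuous, so there is $r>0$
such that each varies by at most $\delta$ between points at distance at most $r$. The same
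holds for their convex combination $s_\gamma$. By \eqref{eq:all_couplings}, $h_\gamma$ varies
by at most $3\delta$ between such points. Take $\delta=\varepsilon/3$.

\emph{Item 2.} Fix $\lambda\in(0,1)$ with $2\lambda\sup|s|\le\delta$. Almost surely, the
$\mu$-null cells $A_i$ contain no sample and $\mu_n(A_i)/\mu(A_i)\to1$ for the other cells,
and likewise for $\nu$. So, eventually,
\begin{equation}\label{eq:cells}
(1-\lambda)\alpha(A_i)\le\alpha'(A_i),\qquad(1-\lambda)\beta(B_j)\le\beta'(B_j)
\qquad\text{for all }i,j,
\end{equation}
where $(\alpha,\beta)$ and $(\alpha',\beta')$ are the pairs $(\mu,\nu)$ and $(\mu_n,\nu_m)$
taken in either order. Given $\gamma\in\Pi(\alpha,\beta)$, define
\[
\sigma=(1-\lambda)\sum_{i,j}\gamma(A_i\times B_j)\;
\alpha'(\,\cdot\mid A_i)\otimes\beta'(\,\cdot\mid B_j).
\]
The sum runs over the pairs with $\gamma(A_i\times B_j)>0$, for which the conditional
measures exist by \eqref{eq:cells}. The first marginal of $\sigma$ is
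$\sigma_1=\sum_i(1-\lambda)\alpha(A_i)\,\alpha'(\,\cdot\mid A_i)$, so $\sigma_1\le\alpha'$ by
\eqref{eq:cells}. Similarly its second marginal satisfies $\sigma_2\le\beta'$. Both
$\alpha'-\sigma_1$ and $\beta'-\sigma_2$ have mass $\lambda$, and therefore
\[
\gamma'=\sigma+\lambda^{-1}(\alpha'-\sigma_1)\otimes(\beta'-\sigma_2)\ \in\ \Pi(\alpha',\beta').
\]
Since $s_\sigma=(1-\lambda)s_\gamma$ and $\gamma'-\sigma$ is a nonnegative measure of mass
$\lambda$, we have $|s_{\gamma'}-s_\gamma|\le2\lambda\sup|s|\le\delta$. With
\eqref{eq:all_couplings}, this gives $|h_{\gamma'}-h_\gamma|\le3\delta$ on $Z$. As $\gamma$
and the order of the two pairs were arbitrary, the two infima eventually differ by at most
$3\delta$ on $Z$. Apply this to a sequence $\delta\to0$.
\end{proof}

\section{Subgradients of parameterized transport objectives}\label{sec:subgradients}

We first move the parameter from the marginals to the cost.

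\begin{lemma}[Lift]\label{lem:lift}
Let $\alpha,\beta$ be probability measures on $\X,\Y$, and let $f:\X\to\R^d$ and
$g:\Y\to\R^d$ be Borel. Pushing forward by $(x,y)\mapsto(f(x),g(y))$ maps $\Pi(\alpha,\beta)$
onto $\Pi(f_\#\alpha,g_\#\beta)$.
\end{lemma}

\begin{proof}
The image of a coupling of $\alpha,\beta$ has marginals $f_\#\alpha,g_\#\beta$. Conversely,
let $\pi\in\Pi(f_\#\alpha,g_\#\beta)$, and let $\alpha_u,\beta_v$ be the conditional laws
given $f=u$ and $g=v$. Then $\int\alpha_u\otimes\beta_v\di\pi(u,v)$ has marginals
$\alpha,\beta$, and its image is $\int\delta_{(u,v)}\di\pi(u,v)=\pi$.
\end{proof}

In the notation of Section~\ref{sec:estimates}, it follows that
\begin{equation}\label{eq:lifted}
\T_c=\inf_{\gamma\in\Pi(\mu,\nu)}C_\gamma,\qquad
\T_c^{n,m}=\inf_{\gamma\in\Pi(\mu_n,\nu_m)}C_\gamma .
\end{equation}

\subsection{A comparison lemma for finite minima}

In the next lemma $H$ is an arbitrary locally Lipschitz function. This is why we never have
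to compute the population subdifferential.

\begin{lemma}[Comparison of subdifferentials]\label{lem:comparison}
Let $\widehat H$ be the minimum of finitely many $C^1$ functions $L_i:\R^p\to\R$, and let
$H:\R^p\to\R$ be locally Lipschitz. Let $\theta\in\R^p$ and $\varepsilon,r>0$. Suppose that,
for all $i$ and all $\theta'\in\theta+r\B$,
\[
\|\nabla L_i(\theta')-\nabla L_i(\theta)\|\le\frac\varepsilon2
\qquad\text{and}\qquad
|\widehat H(\theta')-H(\theta')|<\frac{\varepsilon r}8 .
\]
Then $\partial\widehat H(\theta)\subset\partial H(\theta+r\B)+\varepsilon\B$.
\end{lemma}

\begin{proof}
Call $L_i$ active at a point if it equals $\widehat H$ there. If $L_i$ is active at a point
of differentiability of $\widehat H$, the two gradients agree at that point, because
$L_i-\widehat H$ is minimal there. By continuity, a function active at a point close enough
to $\theta$ is active at $\theta$. Hence, by \eqref{eq:clarke}, any
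$v\in\partial\widehat H(\theta)$ equals $\nabla L(\theta)$ for a convex combination $L$ of
functions active at $\theta$. In particular $L\ge\widehat H$ and
$L(\theta)=\widehat H(\theta)$. Put
\[
P=L+\frac{\varepsilon}{4r}\,\|\cdot-\,\theta\|^2 .
\]
Then $P-H<\varepsilon r/8$ at $\theta$, whereas
$P-H>\varepsilon r/4-\varepsilon r/8=\varepsilon r/8$ on the boundary of $\theta+r\B$. So
$P-H$ attains its minimum over this ball at an interior point $\theta'$. Fermat's rule gives
$\nabla P(\theta')\in\partial H(\theta')$, and
\[
\|\nabla P(\theta')-v\|\le\|\nabla L(\theta')-\nabla L(\theta)\|
+\frac{\varepsilon}{2r}\|\theta'-\theta\|\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{Convergence for transport costs}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On any ball $D\subset\R^p$, the functions $C_\gamma$ with $\gamma\in\Pi(\mu,\nu)$ have
$(\sup_D\kappa)(\int\psi_\X\di\mu+\int\psi_\Y\di\nu)$ as a common bound and a common
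Lipschitz constant. By \eqref{eq:lifted}, $\T_c$ is finite and locally Lipschitz.

For $\gamma\in\Pi(\mu_n,\nu_m)$, the function $C_\gamma$ is a finite sum, so it is $C^1$ with
gradient $(\nabla_\theta C)_\gamma$. The set $\Pi(\mu_n,\nu_m)$ is a polytope and $C_\gamma$
is linear in $\gamma$. Thus $\T_c^{n,m}$ is the minimum of the finitely many $C_\gamma$ given
by its vertices.

Fix $\varepsilon\in(0,1]$ and let $Z=\Theta+\B$. Since $\kappa$ is bounded on $Z$,
Proposition~\ref{prop:estimates} applies to $\nabla_\theta C$ and to $C$. Item 1, with
$h=\nabla_\theta C$, gives $r\in(0,\varepsilon]$ such that, eventually,
\[
\|\nabla C_\gamma(\theta')-\nabla C_\gamma(\theta)\|\le\varepsilon/2
\qquad\text{for all }\gamma\in\Pi(\mu_n,\nu_m),\ \theta\in\Theta,\ \theta'\in\theta+r\B .
\]
Item 2, with $h=C$, shows that eventually $|\T_c^{n,m}-\T_c|<\varepsilon r/8$ on $Z$. By
Lemma~\ref{lem:comparison}, eventually
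\[
\partial\T_c^{n,m}(\theta)\subset\partial\T_c(\theta+\varepsilon\B)+\varepsilon\B
\qquad\text{for all }\theta\in\Theta .
\]
The right-hand side grows with $\varepsilon$, so it suffices to intersect the almost sure
events obtained for $\varepsilon=1,\frac12,\frac13,\dots$
\end{proof}

\subsection{Convergence for sliced costs}\label{subsec:proof_sliced}

\begin{proof}[Proof of Theorem~\ref{th:sliced}]
We repeat the argument with $Z=(\Theta+\B)\times\K$. As above, $t=\inf_{\Pi(\mu,\nu)}C_\gamma$
is locally bounded and locally Lipschitz in $\theta$, uniformly in $\phi$, and $t^{n,m}$ is
the minimum of the continuous functions $C_\gamma$ over the vertices of $\Pi(\mu_n,\nu_m)$.
By item 2 of Proposition~\ref{prop:estimates}, almost surely $t^{n,m}\to t$ uniformly on $Z$.
Since this holds for every compact $\Theta$, the function $t$ is continuous, and $\ST_c$ is
well defined and locally Lipschitz.

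The functions $\frac1k\sum_{l\le k}t(\cdot,\phi_l)$ are equi-Lipschitz on $\Theta+\B$. By the
law of large numbers, they almost surely converge to $\ST_c$ on a countable dense subset, and
hence uniformly. Therefore, almost surely, $\ST_c^{n,m,k}\to\ST_c$ uniformly on $\Theta+\B$
as $\min(n,m,k)\to\infty$.

Finally, $\ST_c^{n,m,k}$ is the minimum of the finitely many $C^1$ functions
\[
\frac1k\sum_{l=1}^kC_{\gamma_l}(\cdot,\phi_l),\qquad
\gamma_1,\dots,\gamma_k\text{ vertices of }\Pi(\mu_n,\nu_m).
\]
Given $\varepsilon\in(0,1]$, item 1 with $h=\nabla_\theta C$ provides $r\in(0,\varepsilon]$
such that, eventually, the gradient hypothesis of Lemma~\ref{lem:comparison} holds at every
$\theta\in\Theta$ for all $C_\gamma(\cdot,\phi)$ with $\gamma\in\Pi(\mu_n,\nu_m)$ and
$\phi\in\K$. It then holds for the averages above, whatever $k$ is. The hypothesis on values
holds once $\min(n,m,k)$ is large. We conclude by Lemma~\ref{lem:comparison} and a countable
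intersection over $\varepsilon$.
\end{proof}

\section{Conclusion}

The consistency of empirical transport subgradients follows from a step approximation and
Fermat's rule. The samples enter only by avoiding fixed null sets and through the law of
large numbers for countably many fixed integrable functions. By Birkhoff's theorem, both
results thus remain valid for stationary ergodic sequences, with arbitrary dependence between
the sequences. The longer route of \cite{le} yields further results that we bypass and do not
reprove, notably a formula for the population subdifferential and the stability of optimal
plans along general weakly convergent marginals.

\end{document}
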